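# THE EDGEWORTH REMAINDER FOR TYPICAL *U*-STATISTICS ON A FINITE SAMPLE SPACE

Claude

*Autonomous unpublished manuscript*

> Let the observations take $d+1\ge3$ values, and consider kernels of degree 2 whose degenerate part has $k\ge1$ nonzero eigenvalues. When such a kernel and the argument of the distribution function are drawn from a joint density, the Edgeworth remainder multiplied by $N^{\alpha}$ has an explicit continuous limit law, where $\alpha=\frac12+\frac{(d-1)(\kappa+2)}{4(\kappa+1)}$ and $\kappa=\min(k,d-1)$. The remainder thus exceeds the largest jump by a power of $N$. For $\kappa=1$ the supremum of the remainder is shown to be $N^{-\alpha+o(1)}$ in probability.

*AMS subject classifications.* Primary 62E20; secondary 60F05, 11P21.

*Key words and phrases.* Edgeworth expansion, $U$-statistics, discrete distributions, random lattices, decoupling.

## 1. Introduction.

Consider independent random variables $X_1,\dots,X_N$, each taking the values $0,1,\dots,d$ with fixed positive probabilities $p_0,\dots,p_d$, where $d\ge2$. To a symmetric kernel $h$ with $Eh(X_1,X_2)=0$ belong the $U$-statistic

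$$U_N=\sum_{1\le i<j\le N}h(X_i,X_j),\tag{1.1}$$

its variance $\sigma_N^2$, and the Hoeffding components

$$g(x)=Eh(x,X_1),\qquad \psi(x,y)=h(x,y)-g(x)-g(y).\tag{1.2}$$

Let $H$ be the $d$-dimensional space of real functions $f$ with $Ef(X_1)=0$, with the inner product of $L^2$ and norm $|\cdot|$. We identify $h$ with the pair $(g,\psi)$, which consists of a vector in $H$ and a symmetric operator on $H$. If $g\ne0$, the distribution function (d.f.) of $\sigma_N^{-1}U_N$ has formal Edgeworth expansions

$$F_{N,r}(x)=\Phi(x)+\varphi(x)\sum_{j=1}^rN^{-j/2}Q_j(x).\tag{1.3}$$

Here $\Phi$ and $\varphi$ are the standard normal d.f. and density, and the $Q_j$ are polynomials.

Following Callaert, Janssen and Veraverbeke (1980), it was proved by Bickel, Götze and van Zwet (1986) that

$$\sup_x|P(\sigma_N^{-1}U_N\le x)-F_{N,2}(x)|=o(N^{-1})\tag{1.4}$$

on a general sample space. Besides moment conditions, they require Cramér's condition for $g(X_1)$ and sufficiently many nonzero eigenvalues of $\psi$. Bentkus, Götze and van Zwet (1997) obtained $O(N^{-1})$ with no eigenvalue assumption. Bloznelis and Götze (2022) obtained (1.4) with that assumption weakened to the requirement that the form $\langle\psi z,z\rangle$ does not vanish on $g^\perp$. All of these rates rest on smoothness conditions which fail on a finite sample space.

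Two observations in Bickel, Götze and van Zwet (1986) suggest what one might expect there. The first is that a discrete $U$-statistic can be better approximated than a discrete sum, because its d.f. has smaller jumps. The second is that eigenvalues of $\psi$ make the characteristic function (c.f.) small at large arguments, with no help from $g$. So we ask: *for discrete observations and a typical kernel, what is each eigenvalue worth?*

For no eigenvalues, that is for sums, the answer is due to Dolgopyat and Fernando (2023). The remainder is typically of order $N^{-d/2}$, like the largest jump, and it has a limit law when the atoms and their probabilities are chosen at random. For nonlinear statistics the jumps need not be the only obstacle, as Götze and van Zwet (2021) showed for a self-normalized sum of variables uniform on $\{-1,0,1\}$. We shall find the typical order for every $d\ge 2$ and every number of eigenvalues. It turns out that each of the first $d-1$ eigenvalues makes the approximation *worse*.

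Put

$$R_N(x)=P(\sigma_N^{-1}U_N\le x)-F_{N,d}(x),\qquad \|R_N\|=\sup_x|R_N(x)|.\tag{1.5}$$

Further terms of the expansion are too small to affect anything below. For $1\le k\le d$ let $\mathcal K_k$ be the manifold of kernels for which $\psi$ has exactly $k$ nonzero eigenvalues. Almost every kernel lies in $\mathcal K_d$. Define

$$\kappa=\min(k,d-1),\qquad \alpha=\frac12+\frac{(d-1)(\kappa+2)}{4(\kappa+1)}.\tag{1.6}$$

For almost every $h\in\mathcal K_k$, the restriction of $\langle\psi z,z\rangle$ to $g^\perp$ has $\kappa$ nonzero eigenvalues. Let $\Pi$ be the absolute value of their product and $\varsigma$ the sum of their signs, and set

$$\Delta=(2\pi)^d(p_0\cdots p_d)^{1/2},\qquad B(h)=\left(\frac{\Pi}{|g|^{\kappa}\Delta^{\kappa+2}}\right)^{1/(2\kappa+2)}.\tag{1.7}$$

To describe the limit, let $\mathcal L$ be a lattice of covolume one in $\mathbb R^d$, distributed according to the $SL_d(\mathbb R)$-invariant probability measure (Haar measure). Write its points as $v=(v_0,v',v'')\in\mathbb R\times\mathbb R^\kappa\times\mathbb R^{d-1-\kappa}$. Given $\mathcal L$, attach independent uniform angles $\theta_v$ to the primitive points with $v_0>0$, and put $\theta_{jv}=j\theta_v$ for integer $j$. Define

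$$A(v)=|v_0|^{-1-\kappa/2}\exp\left\{-\frac{|v'|^2}{2v_0^2}-\frac{|v''|^2}2\right\},\qquad 
Y=2\sum_{v\in\mathcal L,\ v_0>0}A(v)\sin\left(\theta_v-\frac{\pi\varsigma}4\right).\tag{1.8}$$

For almost every $\mathcal L$ the series converges in mean square with respect to the angles.

**THEOREM 1.1.** *Let $1\le k\le d$, and let $(h,x)$ have an absolutely continuous distribution on $\mathcal K_k\times\mathbb R$ under which $\varsigma$ is constant. Then, as $N\to\infty$,*

$$\frac{N^\alpha R_N(x)}{B(h)\varphi(x)}\longrightarrow Y\quad\text{in distribution}.\tag{1.9}$$

*The distribution of $Y$ is continuous and depends only on $d$, $\kappa$ and $\varsigma$.*

For $\kappa=0$, formula (1.6) gives the exponent $d/2$ of sums. For five values and $k=0,1,2,3$ the exponents are $2$, $13/8$, $3/2$ and $23/16$. For almost every $h\in\mathcal K_k$, distinct frequency vectors give distinct values of $U_N$, so the largest jump is of order $N^{-d/2}$ whatever $k$ may be.

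The supremum over $x$ requires a different argument.

**THEOREM 1.2.** *Let $1\le k\le d$, and let $h$ have an absolutely continuous distribution on $\mathcal K_k$. For every $\varepsilon>0$, with probability tending to one,*

$$N^{-\alpha-\varepsilon}\le\|R_N\|\le N^{-\max(\beta,\,d/4)+\varepsilon}.\tag{1.10}$$

*Here*

$$\beta=\frac12+\frac{3(d-1)}{2(\kappa+3)}\qquad\text{if } k<d \text{ or } d=2,\tag{1.11}$$

*while for $k=d\ge3$, $\beta$ is a number larger than $1$ which depends only on $d$.*

Since $\alpha=\beta$ for $\kappa=1$, and $\beta>1$ for $d\ge3$, we have

**COROLLARY 1.1.** *Let $h$ be as in Theorem 1.2.*

*(i) If $k=1$ or $d=2$, then $\log\|R_N\|/\log N\to-(3d+1)/8$ in probability.*

*(ii) If $d\ge3$, then (1.4) holds in probability.*

For $\kappa=d-1$ we have $\alpha=d/4+1/2-1/(4d)$, which for large $d$ is about half the exponent for sums. In this case no exceptional kernel does better for all $N$, and neither does any other smooth approximation.

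**THEOREM 1.3.** *Let $h$ be any kernel such that $g\ne0$ and $\langle\psi z,z\rangle$ is nondegenerate on $g^\perp$. Let $\alpha$ be given by (1.6) with $\kappa=d-1$. If the functions $G_N$ satisfy $\sup_{N,x}|G_N^{(j)}(x)|<\infty$ for every $j\ge0$, then*

$$\limsup_{N\to\infty}N^\alpha\sup_x|P(\sigma_N^{-1}U_N\le x)-G_N(x)|>0.\tag{1.12}$$

Section 2 splits the remainder into frequency bands. Section 3 expands each band over a lattice and proves Theorem 1.3. Theorem 1.1 is proved in Section 4. The plan of that section, in which resonances become points of a random lattice and a random scale makes their phases independent, is taken from the work of Dolgopyat and Fayad (2014) on toral translations, where a series similar to (1.8) appears. Theorem 1.2 is proved in Section 5. Sections 6 and 7 contain a discussion and an example. A mean value inequality and a maximal inequality are deferred to the Appendix. The latter rests on the decoupling theorem of Bourgain and Demeter (2015).

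## 2. The c.f. near the origin.

We write $L=N^{1/2}$ and call a quantity *negligible* if it is $O(N^{-\ell})$ for every $\ell$. The letter $\ell$ always denotes an arbitrarily large fixed number, and $\mathcal S$ is the Schwartz space. Order symbols are uniform over compact sets of the parameters. In this section $g\ne0$.

Define the random vector $Z\in H$ by $\langle f,Z\rangle=L^{-1}\sum_if(X_i)$ for all $f\in H$. Let $\delta(x)=\psi(x,x)-\operatorname{tr}\psi$ and $g_N=g-(g+\delta/2)/N$. Since $\sum_{i,j}\psi(X_i,X_j)=N\langle\psi Z,Z\rangle$, the event $\{U_N\le\sigma_Nx\}$ equals $\{V\le y\}$, where

$$V=L\langle f,Z\rangle+\tfrac12\langle\psi Z,Z\rangle,\qquad f=g_N,\qquad y=\sigma_Nx/N+\tfrac12\operatorname{tr}\psi.\tag{2.1}$$

Let $\gamma(\eta)=Ee^{i\eta(X_1)}$ for $\eta\in H$. Let $\Lambda$ be the lattice in $H$ generated by the functions $2\pi(1_{\{j\}}-p_j)$, $j=1,\dots,d$. Their Gram determinant shows that $\Lambda$ has covolume $\Delta$. We have $|\gamma(\eta)|=1$ exactly when $\eta\in\Lambda$, and $\gamma(\eta+\lambda)=\gamma(\eta)\gamma(\lambda)$ for $\lambda\in\Lambda$.

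**LEMMA 2.1.** *There are functions $w_N$, converging in $\mathcal S(H)$ to the standard normal density, such that*

$$Eb(Z)=\sum_{\lambda\in\Lambda}\gamma(\lambda)^N\int b(z)w_N(z)e^{-iL\langle\lambda,z\rangle}\,dz\tag{2.2}$$

*whenever $b$ is smooth and all its derivatives have at most polynomial growth. Moreover, $\max_zP(Z=z)$ is of exact order $L^{-d}$.*

**PROOF.** Take a smooth $\chi$ with $\sum_\lambda\chi(\cdot-\lambda)=1$ whose support is compact and meets $\Lambda$ only at $0$. Define $w_N$ by its Fourier transform,

$$\hat w_N(\eta)=\chi(\eta/L)\gamma(\eta/L)^N.$$

On the support of $\chi$ we have $|\gamma(\eta)|\le e^{-|\eta|^2/C}$ and $\nabla\gamma(\eta)=O(|\eta|)$. Hence $\hat w_N$ is bounded in $\mathcal S$. It converges pointwise to $e^{-|\eta|^2/2}$, and therefore also in $\mathcal S$.

For $b(z)=e^{i\langle\eta,z\rangle}$, (2.2) reads $\gamma(\eta/L)^N=\sum_\lambda\gamma(\lambda)^N\hat w_N(\eta-L\lambda)$, which holds by construction. Now $\lambda\mapsto\gamma(\lambda)^N$ is a character. By Poisson's formula, the right side of (2.2) is therefore a constant times $L^{-d}\sum b(z)w_N(z)$, summed over a coset of the lattice dual to $L\Lambda$. This is the integral of $b$ against a finite measure which has the c.f. of $Z$. Both assertions follow. □

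**LEMMA 2.2.** *There is $s_0>0$ such that, for every $r$, the Fourier–Stieltjes transform $\hat F_{N,r}$ of (1.3) satisfies*

$$\int_{|t|\le s_0L}\big|Ee^{itU_N/\sigma_N}-\hat F_{N,r}(t)\big|\frac{dt}{|t|}=O(N^{-(r+1)/2}).\tag{2.3}$$

**PROOF.** By (2.1), $U_N/\sigma_N$ is a quadratic polynomial in $Z$. Its coefficients are analytic in $1/L$, and at $1/L=0$ it reduces to $\langle g,Z\rangle/|g|$. Expand $e^{itU_N/\sigma_N}$ in powers of $1/L$ and take expectations. This produces derivatives of the c.f. of $Z$, for which we insert the classical expansions [Bhattacharya and Ranga Rao (1976), Section 9]. For $|t|\le N^\varepsilon$ the result is

$$Ee^{itU_N/\sigma_N}=\hat F_{N,r+1}(t)+O\big(N^{-(r+2)/2}|t|(1+|t|)^{C_r}\big),$$

a relation which determines the $Q_j$. With $\varepsilon$ small this settles the range $|t|\le N^\varepsilon$.

In the remaining range $\hat F_{N,r}$ is negligible. Put $s=tN/\sigma_N=O(s_0)$. Then $w_N(z)e^{is\langle\psi z,z\rangle/2}$ is bounded in $\mathcal S$, so (2.2) bounds the c.f. by $C\sum_\lambda(1+L|sg_N-\lambda|)^{-\ell}$. For small $s_0$ this is $O(|t|^{-\ell})$. □

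Fix a smooth even $\rho$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put $\rho_0(s)=\rho(s)-\rho(2s)$. Let $\Theta$ be the function with $\Theta(-\infty)=0$ whose derivative has Fourier transform $\rho$, and let $\Psi(t)=\Theta(t)-\Theta(t/2)$. Then $\Psi\in\mathcal S$ and

$$\Psi(Mt)=\frac i{2\pi}\int\rho_0(s/M)e^{-ist}\,\frac{ds}s.\tag{2.4}$$

The critical frequency will be

$$M_0=L^{(d-1)/(\kappa+1)},\qquad\text{for which}\qquad N^{-\alpha}=L^{-1}M_0^{-1-\kappa/2}=L^{-d}M_0^{\kappa/2}.\tag{2.5}$$

A *scale* is a number $M=2^jM_0$ with $j\in\mathbb Z$. Define

$$D_M(y)=E\Psi(M(y-V)),\qquad D_{>M}(y)=P(V\le y)-E\Theta(M(y-V)).\tag{2.6}$$

Let $M_*$ be the largest scale below a sufficiently small constant. Lemma 2.2 and Fourier inversion give $E\Theta(M_*(y-V))=F_{N,d}(x)+O(L^{-d-1})$ uniformly in $x$. Hence for every scale $M_1>M_*$,

$$R_N(x)=\sum_{M_*<M\le M_1}D_M(y)+D_{>M_1}(y)+O(L^{-d-1}),\tag{2.7}$$

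where the sum runs over scales. Convolution with a Fejér kernel whose spectrum is $[-M_1,M_1]$ annihilates $D_{>M_1}$. The smoothing inequality [Feller (1971), Section XVI.3, Lemma 1] therefore yields

$$\|R_N\|\le C\sum_{M_*<M\le M_1}\|D_M\|+O\big((LM_1)^{-1}+L^{-d-1}\big).\tag{2.8}$$

## 3. The resonances.

We now regard $f$ in (2.1) as a free parameter. Suppose that $\mathbf f=(f_0,\dots,f_{d-1})$ is a basis of $H$ and that

$$f=f_0,\qquad\psi=\sum_{\nu=0}^\kappa\mu_\nu f_\nu\otimes f_\nu,\qquad \mu_1\cdots\mu_\kappa\ne0,\tag{3.1}$$

with $\mu_0=0$ unless $\kappa=d-1$. If $\psi$ has rank $k<d$ and $f$ is outside its range, such a representation exists with $\mu_0=0$. If $\langle\psi z,z\rangle$ is nondegenerate on $f^\perp$, one is obtained by completing squares.

We use the coordinates $u_j=\langle f_j,z\rangle$ for $z$ and write $\lambda=\sum c_jf_j$, so that $\langle\lambda,z\rangle=c\cdot u$. The vectors $u=(u_0,u',u'')$ and $c=(c_0,c',c'')$ are split like $v$ in (1.8). With $\mu=\operatorname{diag}(\mu_1,\dots,\mu_\kappa)$ we have

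$$V=Lu_0+\tfrac12\mu_0u_0^2+\tfrac12u'\cdot\mu u',\qquad\text{and we put}\qquad y=L\xi+\tfrac12\mu_0\xi^2.\tag{3.2}$$

By Hoeffding's inequality, $D_M(y)$ is negligible for $|y|\ge\frac12L\log N$. It therefore suffices to consider $|\xi|\le\log N$.

Let $\Pi$, $\varsigma$ and $B$ refer to the pair $(f,\psi)$. For a standard normal $z$, let $\xi b$ and $\Sigma'$ be the mean and covariance matrix of $u'$ given $u_0=\xi$. Let $\Sigma''$ be the covariance matrix of $u''$ given $(u_0,u')$. Then

$$\varsigma=\sum_{\nu\ge1}\operatorname{sgn}\mu_\nu,\qquad \Pi=|\det\mu|\det\Sigma',\qquad |\det\mathbf f|=|f|(\det\Sigma'\det\Sigma'')^{1/2}.$$

With $m=(\Delta/(|f|\Pi))^{1/(\kappa+1)}$, we attach to $\lambda$ the vectors

$$\tilde c=\Big(\frac{c_0}{M_0},\frac{Lc'}{M_0},Lc''\Big),\qquad 
v=\Big(\frac{\tilde c_0}m,\ \frac{\Sigma'^{-1/2}(\mu^{-1}\tilde c'-\tilde c_0\xi b)}m,\ \Sigma''^{1/2}\tilde c''\Big).\tag{3.3}$$

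The map $c\mapsto\tilde c$ has determinant one. Multiplying determinants, we see that the vectors $v$ form a lattice of covolume one. Note also that $B=|f|^{-1}\Pi^{-1/2}m^{-1-\kappa/2}$.

Finally put

$$\omega_\lambda=1+L|c'|/M+L|c''|,\qquad\Omega=1+|\mu_0|ML^{-1}\log N,\tag{3.4}$$

$$\theta_\lambda=-N\arg\gamma(\lambda)+Lc_0\xi+\frac{L^2}{2c_0}\sum_{\nu=1}^\kappa\frac{c_\nu^2}{\mu_\nu}\pmod{2\pi}.\tag{3.5}$$

Then $\theta_{j\lambda}=j\theta_\lambda$. Also $\Omega\to1$ if $M=O(M_0)$, since $M_0=L^{(d-1)/d}$ whenever $\mu_0\ne0$.

**LEMMA 3.1.** *Let the parameters in (3.1) vary in a compact set. Let $M\le N^d$ be bounded away from zero, and let $|\xi|\le\log N$. Up to a negligible error,*

$$D_M(y)=\sum_{\lambda:\ M/4\le|c_0|\le4M}a_\lambda e^{-i\theta_\lambda},\tag{3.6}$$

*where the coefficients have the following properties.*

*(i) The derivatives of $a_\lambda$ of order $j\ge0$ with respect to $\xi,\mu_1,\dots,\mu_\kappa$ are $O(L^{-1}M^{-1-\kappa/2}\Omega^{j+1}\omega_\lambda^{-\ell})$.*

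*(ii) If $M/M_0$ is fixed and $\xi$ and $\omega_\lambda$ are bounded, then*

$$N^\alpha a_\lambda=\pm iB\varphi(\xi/|f|)\,\rho_0(c_0/M)\,A(v)\,e^{\pm i\pi\varsigma/4-i\vartheta}+o(1),\tag{3.7}$$

*with the sign of $c_0$. Here $\vartheta$ is a continuous real function of the parameters, $\xi$ and $\tilde c$, and $\vartheta(j\tilde c)=j\vartheta(\tilde c)$ for integer $j\ne0$.*

**PROOF.** Put $u_0=\xi+\zeta L^{-1/2}$ and $L_1=L+\mu_0\xi$. Then

$$V-y=L_1L^{-1/2}\zeta+\frac{\mu_0\zeta^2}{2L}+\tfrac12u'\cdot\mu u'.$$

The probability that $|Z|>L^{1/8}$ is negligible. If $|Z|\le L^{1/8}$ and $|\zeta|\ge1$, then $|V-y|\ge L^{1/2}/4$ for large $N$. So we may insert the factor $\rho(\zeta)$ in the expectation defining $D_M$, with a negligible error.

Let $w$ be the density $w_N$ in the coordinates $u$. Define

$$w^*_s(\zeta,u',u'')=\rho(\zeta)e^{is\mu_0\zeta^2/(2L)}w(\xi+\zeta L^{-1/2},u',u''),\qquad t=L^{-1/2}(L_1s-Lc_0).$$

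By (2.2) and (2.4), the contribution of $\lambda$ to $D_M$ is $\gamma(\lambda)^Ne^{-iLc_0\xi}$ times

$$\frac{iL^{-1/2}}{2\pi}\int\frac{\rho_0(s/M)}s\int w_s^*\exp\Big\{it\zeta+\frac{is}2u'\cdot\mu u'-iLc'\cdot u'-iLc''\cdot u''\Big\}\,d\zeta\,du'\,du''\,ds.$$

Let $\mathcal M_s$ be the Fourier multiplier in $u'$ with symbol $\exp\{-i\eta\cdot\mu^{-1}\eta/(2s)\}$. Completion of the square and Fresnel's integral give, for $F\in\mathcal S(\mathbb R^\kappa)$,

$$\int F(u')e^{isu'\cdot\mu u'/2-i\eta\cdot u'}du'=\frac{(2\pi)^{\kappa/2}e^{i\pi\varsigma\operatorname{sgn}(s)/4}}{|s|^{\kappa/2}|\det\mu|^{1/2}}\,e^{-i\eta\cdot\mu^{-1}\eta/(2s)}\,(\mathcal M_sF)(\mu^{-1}\eta/s).$$

For $|s|$ bounded away from zero, $\mathcal M_s$ and its derivatives with respect to $1/s$ and $\mu$ are uniformly bounded on $\mathcal S$. As $|s|\to\infty$, $\mathcal M_s$ tends to the identity.

Set $W_s(t,u',\eta)=\mathcal M_s\int w_s^*e^{it\zeta-i\eta\cdot u''}d\zeta\,du''$, and change the variable of integration from $s$ to $t$. The contribution of a point $\lambda$ with $c_0\ne0$ becomes $a_\lambda e^{-i\theta_\lambda}$, where

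$$a_\lambda=\frac{i(2\pi)^{\kappa/2-1}}{L_1|\det\mu|^{1/2}}\int\frac{\rho_0(s/M)e^{i\pi\varsigma\operatorname{sgn}(s)/4}}{s|s|^{\kappa/2}}\exp\Big\{\frac{iL^2c'\cdot\mu^{-1}c'}{2sc_0}(s-c_0)\Big\}W_s\Big(t,\frac{L\mu^{-1}c'}s,Lc''\Big)dt.\tag{3.8}$$

Each derivative of $w_s^*$ with respect to $\zeta$ costs at most a factor $O(\Omega)$. The factor $W_s$ in (3.8), together with its derivatives in $\xi$ and $\mu$ at fixed $t$, is therefore

$$O\big((1+|t|/\Omega)^{-\ell}\omega_\lambda^{-\ell}\big).\tag{3.9}$$

If $|c_0|\notin[M/4,4M]$, then $|t|/\Omega\ge C^{-1}L^{1/2}(1+|c_0|/M)$ on the support of the integrand. By (3.9) all such $\lambda$, including those with $c_0=0$, together contribute a negligible amount. This proves (3.6).

For the other $\lambda$ we have

$$s-c_0=\frac{tL^{1/2}-\mu_0\xi c_0}{L_1}=O(|t|+\Omega),\qquad\frac{\partial s}{\partial\xi}=-\frac{\mu_0s}{L_1},\qquad\frac{L^2c'\cdot\mu^{-1}c'}{sc_0}=O(\omega_\lambda^2).$$

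Differentiation of (3.8) now gives (i).

Under the assumptions of (ii), $s-c_0\to0$ for fixed $t$. Also $w_s^*-\rho(\zeta)w_\infty(\xi,u',u'')\to0$ in $\mathcal S$, where $w_\infty$ is the normal density of $u$. Since $\iint\rho(\zeta)e^{it\zeta}d\zeta\,dt=2\pi$, dominated convergence gives

$$a_\lambda=\frac{\pm i(2\pi)^{\kappa/2}e^{\pm i\pi\varsigma/4}\rho_0(c_0/M)}{L|\det\mu|^{1/2}|c_0|^{1+\kappa/2}}\int w_\infty(\xi,\mu^{-1}\tilde c'/\tilde c_0,u'')e^{-i\tilde c''\cdot u''}du''+o(N^{-\alpha}).$$

The last integral equals

$$\frac{\varphi(\xi/|f|)}{|f|(2\pi)^{\kappa/2}(\det\Sigma')^{1/2}}\exp\Big\{-\frac{|v'|^2}{2v_0^2}-\frac{|v''|^2}2-i\vartheta\Big\},$$

with $\vartheta=\tilde c''\cdot E(u''\mid u_0=\xi,\ u'=\mu^{-1}\tilde c'/\tilde c_0)$. As $c_0=M_0mv_0$, this is (3.7). □

**PROOF OF THEOREM 1.3.** For large $N$, the pair $(g_N,\psi)$ has a representation (3.1) with $\kappa=d-1$ and parameters in a compact set. Dirichlet's approximation theorem provides arbitrarily long $\lambda\in\Lambda$ within distance $O(|\lambda|^{-1/(d-1)})$ of the line $\mathbb Rg$. For such a $\lambda$, let $N$ be the integer nearest to $|\lambda|^{2d/(d-1)}$. Then $|c_0|$ is of exact order $M_0$, and

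$$|c'|=O(|\lambda|^{-1/(d-1)}+|\lambda|/N)=O(M_0/L).$$

Choose a scale $M$ with $\rho_0(c_0/M)\ge\frac12$. By Lemma 3.1(ii), $N^\alpha|a_\lambda|$ is bounded away from zero at $\xi=0$. By Lemma 3.1(i), the same is true of $N^\alpha|\int a_\lambda q\,d\xi|$ for a fixed smooth probability density $q$ supported close enough to $0$.

Integrate (3.6) against $q(\xi)e^{iLc_0\xi}$. The points $\lambda^*$ with $\omega_{\lambda^*}>L^{1/(2d)}$ contribute a negligible amount. Any other $\lambda^*\ne\lambda$ has $c^{*\prime}=o(1)$. Since $\Lambda$ is discrete, $|c_0^*-c_0|$ is then bounded away from zero, and repeated integration by parts shows that these points are negligible too. Hence $\|D_M\|\ge C^{-1}N^{-\alpha}$ along our sequence.

On the other hand,

$$D_M(y)=\int P(V\le y-t/M)\Psi'(t)\,dt.$$

All moments of $\Psi'$ vanish. By Taylor's formula, the integral becomes negligible when the d.f. is replaced by $G_N$, written as a function of $y$ through (2.1). Thus $\|D_M\|$ is at most a constant times the supremum in (1.12), plus a negligible term. □

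## 4. The limit distribution.

We write $\mathbb E$ for expectation over the random parameters. We first simplify their distribution, for Theorems 1.1 and 1.2 alike.

After discarding an event of small probability, we may assume that $h$ lies in a compact set of kernels admitting (3.1), so that (2.7) and (2.8) hold. The terms $D_M$ and $D_{>M}$ depend on $(h,x)$ only through $(g_N,\psi,\xi)$. Here $\xi$ is the root of (3.2) near $y/L$, and $\mu_0$ equals $0$ for $k<d$ and $1/\langle\psi^{-1}g_N,g_N\rangle$ for $k=d$.

The maps $(g,\psi,x)\mapsto(g_N,\psi,\xi)$ converge, locally uniformly together with their derivatives, to the diffeomorphism $(g,\psi,x)\mapsto(g,\psi,|g|x)$. The image distributions therefore converge in total variation. So we may give $(f,\psi,\xi)$ a fixed absolutely continuous distribution and normalize by $B\varphi(\xi/|f|)$.

Formula (3.1), with $\mu_0=0$ for $k<d$ and $\mu_0\ne0$ for $k=d$, defines a submersion onto an open subset of full measure in $\mathcal K_k$. Hence our distribution lifts to an absolutely continuous distribution of $\mathbf f$, the free $\mu_\nu$, and $\xi$.

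The assertions to be proved are preserved under finite mixtures and under limits in total variation. We may thus assume that *$\mathbf f$, the free $\mu_\nu$ and $\xi$ are independent, with smooth compactly supported densities*, and that each $\mu_\nu$ has a fixed sign. The density of $(f,\psi)$ on $\mathcal K_k$ is then smooth and compactly supported as well.

**LEMMA 4.1.** *For $|s|$ and $M$ bounded away from zero,*

$$\mathbb E|Ee^{isV}|^2=O(L^{-d}),\qquad\mathbb E|D_{>M}(y)|^2=O(N^{-2\alpha}M_0/M).\tag{4.1}$$

*If also $M\le M_0$, then*

$$\mathbb E\|D_M\|=O\big(N^{-\alpha}(M/M_0)^{\kappa/2}\big).\tag{4.2}$$

**PROOF.** Integrating over $f$ for fixed $\psi$, we find

$$\mathbb E|Ee^{isV}|^2\le C\sum_{z,z^*}P(Z=z)P(Z=z^*)(1+|s|L|z-z^*|)^{-d-1}.$$

The vectors $L(z-z^*)$ lie in a fixed lattice, so this is $O(L^{-d})$ by Lemma 2.1.

Given the other parameters, $y$ has a density which is $O(1/L)$. Parseval's identity therefore gives

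$$\mathbb E|D_{>M}(y)|^2\le\frac CL\int_{|s|\ge M}\mathbb E|Ee^{isV}|^2\frac{ds}{s^2}=O(L^{-d-1}M^{-1}).$$

By (2.5), $L^{-d-1}=N^{-2\alpha}M_0$, which completes the proof of (4.1).

Finally, Lemma A.1 shows that the sum of $\omega_\lambda^{-\ell}$ over the points in (3.6) has expectation $O(K)$, where

$$K=M^{\kappa+1}L^{1-d}=(M/M_0)^{\kappa+1}.\tag{4.3}$$

Together with Lemma 3.1(i) this yields (4.2). □

**PROOF OF THEOREM 1.1.** We begin with the series (1.8). Siegel's (1945) formula states that $\sum_{v\in\mathcal L\setminus\{0\}}F(v)$ has expectation $\int F$ for $F\ge0$. Now

$$\int_{0<v_0<1}A=C\int_0^1v_0^{\kappa/2-1}dv_0<\infty,\qquad\int_{v_0\ge1}A^2=C\int_1^\infty v_0^{-2}dv_0<\infty.$$

Thus $\sum A^2(v)<\infty$ almost surely. Given $\mathcal L$, the terms of (1.8) are orthogonal, so the series converges in mean square.

The multiples of one primitive point $v$ contribute a nonconstant function of $\theta_v$ which is real analytic on $(0,2\pi)$. Indeed, it is entire if $v''\ne0$, and otherwise it is the imaginary part of a multiple of a polylogarithm. This contribution has a continuous distribution and is conditionally independent of the rest. Hence $Y$ has a continuous distribution.

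Next fix $n$ and put

$$Y_{N,n}=\frac{N^\alpha}{B\varphi(\xi/|f|)}\sum_{2^{-n}M_0<M\le2^nM_0}D_M(y).$$

By (2.7) and Lemma 4.1, the other terms of the normalized remainder have mean absolute value $O(2^{-n/2})+o(1)$.

Let $Y_n$ be the series (1.8) with the weights $\rho(2^{-n}mv_0)-\rho(2^nmv_0)$ inserted, where $m$ is independent of the lattice and the angles. By orthogonality and dominated convergence, $Y_n\to Y$ in probability. It therefore suffices to show that $Y_{N,n}\to Y_n$ in distribution for fixed $n$.

Let $\Gamma_N$ be the lattice of the vectors $\tilde c$ in (3.3). It depends only on $\mathbf f$. It is the image of the lattice of the vectors $c$ under a diagonal matrix which tends to infinity in $SL_d(\mathbb R)$. The action of $SL_d(\mathbb R)$ on lattices of a given covolume is mixing [Howe and Moore (1979)]. Conditioning on $\det\mathbf f$, we conclude that $(\mathbf f,\Gamma_N)$ converges in distribution to $(\mathbf f,\Gamma)$, where, given $\mathbf f$, the lattice $\Gamma$ has Haar distribution with covolume $\Delta/|\det\mathbf f|$.

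Almost surely no nonzero point of $\Gamma$ has $\tilde c_0=0$. Almost surely, too, the numbers $\tilde c_1^2/\tilde c_0$ belonging to its primitive points with $\tilde c_0>0$ are linearly independent over the rationals. To see this, let $e_0$ and $e_1$ be the first two rows of a basis matrix of $\Gamma$. A relation would read

$$\sum_jr_j\frac{(e_1\cdot z_j)^2}{e_0\cdot z_j}=0,$$

with nonzero integers $r_j$ and pairwise nonproportional $z_j\in\mathbb Z^d$. The left side is a homogeneous rational function of the matrix. It is not identically zero, because its terms have distinct poles, and so it vanishes only on a null set.

By Skorokhod's representation we may now argue along a fixed sequence for which the bases $\mathbf f$ converge and $\Gamma_N$ converges to a lattice $\Gamma$ with these two properties. Only the $\mu_\nu$ and $\xi$ remain random.

Take finitely many primitive points of $\Gamma$ with $\tilde c_0>0$, and let $\lambda_j\in\Lambda$ correspond to the approximating points of $\Gamma_N$. For integers $r_j$, not all zero, (3.5) gives

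$$\sum_jr_j\theta_{\lambda_j}=\frac{M_0(\eta+o(1))}{2\mu_1}+\text{terms not involving }\mu_1,$$

where $\eta\ne0$ and the $o(1)$ is nonrandom. Apply the Riemann–Lebesgue lemma in the variable $1/\mu_1$. It shows that in the limit the $\theta_{\lambda_j}$ are independent and uniform, and independent of the $\mu_\nu$ and $\xi$.

By Lemma 3.1(i), the terms of $Y_{N,n}$ are $O((1+|\tilde c|)^{-\ell})$. Since $\Gamma_N$ converges, the tails of the sum are uniformly small, and we may pass to the limit term by term using (3.7). The phases $\vartheta$ are absorbed by the uniform angles. The weights $\rho_0(c_0/M)$ add up to those of $Y_n$. The terms of $v$ and $-v$ combine to

$$iA(v)\big(e^{i\pi\varsigma/4-i\theta_v}-e^{-i\pi\varsigma/4+i\theta_v}\big)=2A(v)\sin(\theta_v-\pi\varsigma/4).$$

Finally, given all parameters and $\xi$, the linear map $\tilde c\mapsto v$ carries $\Gamma$ to a Haar distributed lattice of covolume one. That lattice is therefore independent of the parameters. Hence $Y_{N,n}\to Y_n$ in distribution. □

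## 5. The supremum of the remainder.

We keep the distribution of the parameters from Section 4. The number $K$ is given by (4.3), and $\Omega$ now stands for its largest value on the support of $\mu_0$. Summing absolute values in (3.6) would give a factor $K$. The next lemma improves on this, uniformly in $y$.

**LEMMA 5.1.** *For $M_0\le M\le N^d$ and every $\varepsilon>0$,*

$$\mathbb E\|D_M\|=O\Big(L^{\varepsilon}\,\Omega^{\kappa+2}\,L^{-1}M^{-1-\kappa/2}\big(K^{2/3}+KM^{-\kappa/6}\big)\Big).\tag{5.1}$$

**PROOF.** It is enough to prove this for small $\varepsilon$ with $L^{C\varepsilon}$ in place of $L^\varepsilon$. The terms of (3.6) with $\omega_\lambda>L^\varepsilon$ are negligible, and the two signs of $c_0$ are treated alike. So consider the sum over

$$S=\{\lambda\in\Lambda:\ M/4\le c_0\le4M,\ \omega_\lambda\le L^\varepsilon\}.$$

Fix $\mathbf f$ and $\mu_0$. In the coefficients $a_\lambda$, but not in the phases, replace $(\xi,\mu_1,\dots,\mu_\kappa)$ by an auxiliary variable, and take the supremum over that variable. On a box, the supremum of a function is bounded by a constant times the sum of the $L^1$ norms of its derivatives of order at most one in each coordinate. By Lemma 3.1(i) we may therefore replace the $a_\lambda$ by constants of modulus at most one, at the cost of a factor

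$$O(L^{-1}M^{-1-\kappa/2}\Omega^{\kappa+2}\log N).$$

Put $b_\nu=L^{1-\varepsilon}c_\nu/4$ and $\tau_\nu=-8L^{2\varepsilon}/\mu_\nu$. Then $|b_\nu|\le c_0$ on $S$, and

$$e^{-i\theta_\lambda}=\gamma(\lambda)^Ne^{-iLc_0\xi}\exp\Big\{i\sum_\nu\tau_\nu b_\nu^2/c_0\Big\}.$$

The factor containing $\xi$ is a character of $\Lambda$. The vector $\tau$ has a density $O(L^{-2\kappa\varepsilon})$ on a cube of side $O(L^{2\varepsilon})$. By Lemma A.2, the expectation over $\mu_1,\dots,\mu_\kappa$ of the supremum over $\xi$ is $O(L^\varepsilon(n_1n_2)^{1/3})$. Here $n_1$ is the number of points of $S+S+S$. The number $n_2$ counts the pairs in $S$ whose slopes $b_\nu/c_0$ differ by at most $M^{-1/2}$ for every $\nu$.

It remains to average over $\mathbf f$. Lemma A.1 with $j=1$ gives $\mathbb En_1=O(L^{d\varepsilon}K)$. With $j=2$ it shows that linearly independent pairs contribute $O(L^{2d\varepsilon}K^2M^{-\kappa/2})$ to $\mathbb En_2$.

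A dependent pair consists of positive multiples of one primitive point, whose coordinates satisfy

$$C^{-1}\le c_0\le4M,\qquad L|c'|\le4L^\varepsilon c_0,\qquad L|c''|\le L^\varepsilon.$$

The lower bound on $c_0$ follows from the other two inequalities, since $\Lambda$ is discrete. Such a point gives at most $(4M/c_0)^2$ pairs. By Lemma A.1, and because $\kappa\ge1$, the expected number of dependent pairs is at most

$$CL^{(\varepsilon-1)(d-1)}\int_{1/C}^{4M}M^2t^{\kappa-2}dt=O(L^{d\varepsilon}K).$$

Hölder's inequality now gives

$$\mathbb E(n_1n_2)^{1/3}\le(\mathbb En_1\,\mathbb En_2)^{1/3}=O\big(L^{d\varepsilon}(K^{2/3}+KM^{-\kappa/6})\big).\qquad\square$$

**PROOF OF THEOREM 1.2.** For the lower bound, take an independent standard normal $x$ and apply Theorem 1.1 for each value of $\varsigma$, recalling that $Y\ne0$ almost surely.

For the upper bounds we use (2.8) and Markov's inequality. There are only $O(\log N)$ scales up to $N^d$. By (2.4) and (4.1), $\mathbb E\|D_M\|=O(L^{-d/2})$ for each of them. Taking $M_1$ of order $N^d$ gives the exponent $d/4$.

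To obtain $\beta$, note that the scales up to $M_0$ contribute $O(N^{-\alpha})$ by (4.2). For larger scales, the two terms of (5.1) are, apart from the factor $L^\varepsilon\Omega^{\kappa+2}$,

$$I_1(M)=L^{-(2d+1)/3}M^{(\kappa-2)/6},\qquad I_2(M)=L^{-d}M^{\kappa/3}.$$

Suppose first that $k<d$ or $d=2$. Take $M_1$ of order $L^{3(d-1)/(\kappa+3)}$. Then $\Omega=O(1)$, because either $\mu_0=0$ or $M_1=O(L^{3/4})$. Both $I_2(M_1)$ and $(LM_1)^{-1}$ are of order $N^{-\beta}$. The function $I_1$ is monotone, with $I_1(M_0)=N^{-\alpha}$ and $I_1(M_1)=O(I_2(M_1))$. Moreover $\alpha\ge\beta$, since

$$(\kappa+2)(\kappa+3)-6(\kappa+1)=\kappa(\kappa-1)\ge0.$$

This proves (1.10) with (1.11).

Now let $k=d\ge3$. Then $I_1$ and $I_2$ are nondecreasing, and $I_1(L)$, $I_2(L)$ and $N^{-\alpha}$ are all at most $L^{-7/3}$. Take $M_1$ of order $L^{1+\eta}$, so that $\Omega=O(L^\eta\log N)$. The right side of (2.8) then has expectation $O(L^{-7/3+C\eta}+L^{-2-\eta})$, where $C$ depends only on $d$. For small $\eta>0$ we obtain $\beta=1+\eta/2$. □

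## 6. The effect of the eigenvalues.

Lemma 3.1 shows why eigenvalues are harmful here. Each of the $\kappa$ eigenvalues damps a resonance at frequency $M$ by the factor $M^{-1/2}$. Damping of this kind is what Bickel, Götze and van Zwet (1986) exploit. But each eigenvalue also widens, by the factor $M$, the region in which a point of $\Lambda$ is in resonance. The first resonance consequently moves down from $L^{d-1}$ to $L^{(d-1)/(\kappa+1)}$, and this outweighs the damping.

Three limitations should be noted. For $\kappa\ge2$, (1.10) leaves a gap, and we have not proved that $\alpha$ is the exponent of $\|R_N\|$. The upper bounds hold in probability and are not asserted for all large $N$ at a fixed kernel. Finally, the proof of Theorem 1.1 uses the randomness of $x$ in (4.1).

## 7. An example.

Let the outcome $j$ carry two real numbers $a_j$ and $b_j$. Let $T_N$ be the sample mean of the observed $b$'s minus the unbiased sample variance of the observed $a$'s. Write $\bar a$ and $\bar b$ for the centered versions of $a$ and $b$, regarded as elements of $H$. Then $\binom N2(T_N-ET_N)$ is a $U$-statistic with

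$$g=\tfrac12\bar b-\tfrac12(\bar a^2-|\bar a|^2),\qquad\psi=\bar a\otimes\bar a.\tag{7.1}$$

If $(a,b)$ has a density on $\mathbb R^{2d+2}$, then $h$ has a density on $\mathcal K_1$, with $\varsigma=1$ and $\Pi=|\bar a|^2-\langle\bar a,g\rangle^2/|g|^2$. By Corollary 1.1, the uniform Edgeworth error for $T_N$ is $N^{-(3d+1)/8+o(1)}$ in probability. For the mean alone the typical order is $N^{-d/2}$.

Now take $d=2$ and $b=0$, so that $-T_N$ is the sample variance of a three-point distribution. A nonzero quadratic polynomial cannot vanish at three points, so $g$ and $\bar a$ are linearly independent whenever $a_0,a_1,a_2$ are distinct. Theorem 1.3 therefore applies. There is no three-point distribution for which an Edgeworth expansion of the sample variance has uniform remainder $o(N^{-7/8})$.

## APPENDIX

The first lemma is an inequality in the spirit of the mean value formulas of Siegel (1945) and Rogers (1955). In the text it is applied to the map $\lambda\mapsto c$, after a basis of $\Lambda$ has been chosen.

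**LEMMA A.1.** *Let $T$ be a random matrix with a bounded density supported in a compact subset of $GL_d(\mathbb R)$, where $d\ge2$. For $j=1,2$ and measurable $F\ge0$,*

$$\mathbb E\sum_JF(TJ)\le C\int F,$$

*where $J$ runs over the integer $d\times j$ matrices of rank $j$, and $C$ does not depend on $F$.*

**PROOF.** Write $\operatorname{vol}J=\det(J^{\mathsf T}J)^{1/2}$. The matrix $TJ$ has a density bounded by $C(\operatorname{vol}J)^{-d}$.

Fix a real $d\times j$ matrix $W$. If the density of $TJ$ is positive at $W$, then $J=T^{-1}W$ for some $T$ in the support. Hence $\operatorname{vol}J$ and $\operatorname{vol}W$ are of the same order. Moreover, every row of $J$ lies in the ellipsoid $\{z^{\mathsf T}W:|z|\le C\}\subset\mathbb R^j$, whose volume is $O(\operatorname{vol}W)$.

This ellipsoid then contains $j$ linearly independent integer points, so the number of its integer points is at most a constant times its volume. There are thus $O((\operatorname{vol}W)^d)$ such matrices $J$, and the sum of all the densities at $W$ is bounded. □

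For the second lemma we need the decoupling theorem for the cone in $\mathbb R^3$ [Bourgain and Demeter (2015), Theorem 1.2]. After a linear change of variables it reads as follows. Partition $[-1,1]$ into intervals $I$ of length $\delta$, with at most one shorter interval. Suppose that the Fourier transform of $F_I$ is supported within distance $O(\delta^2)$ of

$$\{(a,az,az^2):\ 1/4\le a\le4,\ z\in I\}.$$

Then for every $\varepsilon>0$,

$$\Big\|\sum_IF_I\Big\|_{L^6(\mathbb R^3)}\le C_\varepsilon\delta^{-\varepsilon}\Big(\sum_I\|F_I\|_{L^6(\mathbb R^3)}^2\Big)^{1/2}.\tag{A.1}$$

**LEMMA A.2.** *Let $c_0,b_1,\dots,b_\kappa$ be linear forms on $H$, and let $M\ge1$. Let $S\subset\Lambda$ be a finite set on which $M/4\le c_0\le4M$ and $|b_\nu|\le c_0$. Let $n_1$ be the number of points of $S+S+S$. Let $n_2$ be the number of ordered pairs in $S$, equal points included, whose slopes $b_\nu/c_0$ differ by at most $M^{-1/2}$ for every $\nu$. For coefficients $|q_\lambda|\le1$ put*

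$$P(z,\tau)=\sum_{\lambda\in S}q_\lambda\exp\Big\{i\langle\lambda,z\rangle+i\sum_{\nu=1}^\kappa\tau_\nu\frac{b_\nu(\lambda)^2}{c_0(\lambda)}\Big\}.$$

*Then for every unit cube $Q\subset\mathbb R^\kappa$ and every $\varepsilon>0$,*

$$\int_Q\sup_{z\in H}|P(z,\tau)|\,d\tau\le C_{\varepsilon,\kappa}M^\varepsilon(n_1n_2)^{1/3}.$$

**PROOF.** A translation of $\tau$ changes only the arguments of the coefficients, so we may center $Q$ at the origin. As a function of $z$, $P$ lives on the torus dual to $\Lambda$, to which we give measure one. The polynomial $P^3$ has at most $n_1$ frequencies. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\sup_z|P(z,\tau)|^6\le n_1\int|P(z,\tau)|^6dz.\tag{A.2}$$

Take $\chi\in\mathcal S(\mathbb R)$ with $|\chi|\ge1$ on $[-1,1]$ and with compactly supported Fourier transform. Let $\|\cdot\|_*$ be the $L^6$ norm for the measure $dz\prod_\nu|\chi(\tau_\nu)|^6d\tau_\nu$. Choose $z_0,z_1\in H$ with $\langle\lambda,z_0\rangle=c_0(\lambda)$ and $\langle\lambda,z_1\rangle=b_1(\lambda)$.

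For fixed $z,\tau_2,\dots,\tau_\kappa$, consider the function

$$(r_0,r_1,\tau_1)\mapsto\chi(r_0)\chi(r_1)\chi(\tau_1)P(z+r_0z_0+r_1z_1,\tau).$$

Its spectrum lies within distance $O(1)$ of the points $(c_0,b_1,b_1^2/c_0)$. After a dilation by $M$ we may apply (A.1) with $\delta=M^{-1/2}$, grouping the terms according to the interval $I$ which contains $b_1/c_0$.

Take $L^6$ norms in the remaining variables and use Minkowski's inequality. Since $dz$ is translation invariant, the integrals over $r_0$ and $r_1$ give the same constant on both sides. We obtain

$$\|P\|_*\le CM^\varepsilon\Big(\sum_I\|P_I\|_*^2\Big)^{1/2}.$$

Repeating the argument for $\nu=2,\dots,\kappa$ gives the same inequality with $I$ running over boxes of side at most $M^{-1/2}$ in the space of slopes.

If $P_I$ has $J_I$ terms, then $\int|P_I|^6dz\le J_I^4\int|P_I|^2dz\le J_I^5$. Also $\sum J_I\le n_1$ and $\sum J_I^2\le n_2$. By Hölder's inequality,

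$$\|P\|_*\le CM^\varepsilon\Big(\sum_IJ_I^{5/3}\Big)^{1/2}\le CM^\varepsilon n_1^{1/6}n_2^{1/3}.$$

Combining this with (A.2) completes the proof. □
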